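# The Hidden Cost Threshold of SB-TRPO: What the Safety Bias Selects When Gradients Are Sampled

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety-Biased Trust Region Policy Optimisation (SB-TRPO) was designed to enforce hard constraints without a cost threshold. In finite MDPs, its idealised update has the same limiting cost and reward for every safety bias $\beta\in(0,1)$. We ask what $\beta$ determines when gradients are estimated from $N$ episodes, and show that it determines a threshold. For arbitrary environments and policy classes, we bound from below the violation probability at which the mean update can come to rest. For smooth deterministic tasks with small Gaussian exploration in $d$ parameters, we find the threshold exactly in a high-dimensional limit. It is an explicit function of $\beta$ and $d/N$, and is the same for all such tasks. When $\beta$ is too small, or too many limits are active at once, the equilibrium disappears and training turns a safe policy into one that almost always fails.

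## 1 Introduction

Safe reinforcement learning usually maximises reward subject to a budget on expected cost. When costs record accidents, a positive budget is hard to justify. Wagner, Kanwar and Ong (2025) therefore proposed SB-TRPO, which has no budget. Each update secures a fraction $\beta$ of the largest cost reduction available in a trust region and spends the remaining freedom on reward.

**Limitations of Existing Guarantees.** Their Theorem 1 shows that, in finite MDPs, the idealised update approaches the best minimum-cost performance for every $\beta\in(0,1)$. Their Theorem 2 shows that the practical update decreases cost locally, given exact gradients. Their experiments behave differently. Violations persist, nearly safe policies relapse, and varying $\beta$ traces out a reward–safety frontier. The authors name sparse costs and sampling noise as likely causes. This leaves a quantitative question: *which level of risk does a given safety bias select?*

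**Our Approach.** The practical update gives up estimated reward only when the cosine between the two estimated gradients exceeds $1-\beta$. On the reward–cost frontier the true cosine is $1$. As violations become rare, however, the cost gradient rests on few episodes and the estimated cosine falls. Progress towards safety stops when it reaches $1-\beta$. Under Gaussian exploration this happens at the violation probability $p^*=Q(z^*)$ given by

$$
\frac{\varphi(z^*)^2}{Q(z^*)}=\frac{(1-\beta)^2\,d}{d+\beta(2-\beta)N},
$$

where $\varphi$ and $Q$ are the standard normal density and upper tail.

**Contributions.**

- **A Violation Floor.** We prove a lower bound that holds for every batch size and needs no moment assumptions (Theorem 1). We also compute the mean update when the dimension is comparable to, or larger than, the batch size (Theorem 2).
- **An Exact, Task-Independent Threshold.** On smooth and possibly non-convex tasks, the iterates spend almost all epochs near first-order constrained optima, with violation probability close to $p^*$ (Theorem 3).
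- **A Sharp Transition.** For a single speed limit, the violation probability approaches one when the equation for $z^*$ has no solution. With enough simultaneous limits this happens for every $\beta<1$ (Theorem 4).

## 2 Related Work

**Trust-Region and Barrier Methods.** SB-TRPO builds on TRPO (Schulman et al., 2015) and CPO (Achiam et al., 2017). Related progress constraints appear in the dynamic barrier method of Gong et al. (2021) and in Varam and AlHajri (2026). Cortild et al. (2026) prove convergence rates for a stochastic dynamic barrier method whose batches grow with the required accuracy. Our batch size stays fixed during training.

**Bias of Sampled Gradient Combinations.** Combining unbiased gradients with data-dependent weights is known to give biased directions (Liu and Vicente, 2021; Fernando et al., 2023). The closest observation is due to Hsieh et al. (2024): in high dimension, projecting against a very noisy gradient has almost no effect on average. The noise-to-signal ratio in our formulae is the gradient noise scale of McCandlish et al. (2018). Tangri and Calliess (2026) compare the relative variances of constraint-gradient estimators. We know of no earlier result that determines the violation probability selected by this bias.

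**Sampling and Chance Constraints.** The solution of a convex program with $N$ sampled constraints has expected violation probability at most $d/(N+1)$ (Calafiore and Campi, 2005). Theorem 1 is a lower bound of similar shape for an iterative method. Tracking the normalised distance to a constraint, as we do for Theorem 3, is standard for evolution strategies (Arnold and Brauer, 2008).

## 3 Problem Formulation

We consider an episodic constrained MDP with policies $\pi_\theta$, $\theta\in\mathbb R^d$. An episode has return $R$ and cost $C\ge0$, with differentiable expectations $J_r$ and $J_c$. The *violation probability* is $p(\theta)=\mathbb P(C>0)$. We fix $\beta\in(0,1)$ and a KL radius $\delta$, and put $h=\sqrt{2\delta}$.

Let $F$ be a positive definite matrix fixed before the batch is drawn, such as the damped Fisher matrix. We use whitened gradients $g_f=F^{-1/2}\nabla J_f$ for $f\in\{r,c\}$. Each epoch draws $N$ independent episodes and forms

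$$\hat g_f=\frac1N\sum_{i=1}^N Y_i^f,\qquad \mathbb E\,Y^f=g_f,$$

where $Y_i^f$ is computed from episode $i$. Write $v^\circ=v/\|v\|$, with $0^\circ=0$. Put $\hat r=\hat g_r^\circ$, $\hat c=\hat g_c^\circ$ and $\rho=\langle\hat r,\hat c\rangle$. In this notation the practical SB-TRPO step is

$$
\mu(\rho)=\frac{(\beta+\rho)_+}{1+\rho},\qquad U=(1-\mu)\,\hat r-\mu\,\hat c,\qquad \theta\leftarrow\theta+\eta\,hF^{-1/2}U. \tag{Update}
$$

Here $\mu=0$ if $\hat g_c=0$ or $\rho=-1$, and $\eta\in[0,1]$ comes from a backtracking line search that starts at $1$. We omit the $10^{-8}$ that the implementation adds to a denominator.

We always have $\|U\|\le1$ and $1-\mu\ge(1-\beta)/2$. When both estimates are non-zero,

$$
\langle\hat c,U\rangle\le-\beta,\qquad \langle\hat r,U\rangle=1-(\beta+\rho)_+ . \tag{1}
$$

**Gaussian Exploration.** Our exact results concern episodes run with $X=\theta+\sigma\xi$, where $\xi\sim\mathcal N(0,I_d)$ and $\sigma$ is fixed. The vector $X$ can hold the weights of an arbitrary network (Sehnke et al., 2010), or time-indexed action offsets added to a fixed controller. Then $F=\sigma^{-2}I$ exactly, and the Monte Carlo estimators are

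$$Y^r=(R-R_0)\,\xi,\qquad Y^c=C\,\xi$$

for a baseline $R_0$. The line search accepts a step if its KL divergence is at most $\delta$ and the importance-weighted mean cost of the batch does not increase.

## 4 Analysis

We first give two results for general policy classes and then specialise to Gaussian exploration. Full proofs are in Appendix A.

### 4.1 A Violation Floor

**Example 1.** Consider a speed limit under Gaussian exploration: $R=X_1$ and $C=\mathbf 1[X_1>0]$. Exact gradients give $\rho=1$ and $U=-\beta e_1$, so $p\to0$. Sampled gradients also contain noise in the other $d-1$ coordinates. If this noise pushes $\rho$ below $1-\beta$, then by (1) the step appears to improve both objectives. No such step exists.

To quantify the effect, suppose that $Y^c=0$ on episodes without a violation. This holds for Monte Carlo estimators without a cost baseline, including those that use cost-to-go. Define the *angular dimension* $D$ of the violations by

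$$
\frac1D=\max_{\|v\|=1}\mathbb E\big[\langle (Y^c)^\circ,v\rangle^2\,\big|\,C>0\big].
$$

It measures how many directions the gradients of violating episodes are spread over.

**Theorem 1 (Violation Floor).** *Let $g_r\ne0$, $u=g_r^\circ$ and $y=\langle u,\hat r\rangle$. Put $\nu=Np/D$ and $a=\frac{1-\beta}2\,\mathbb E y_+-\mathbb E y_-$.*

1. *We have $\langle u,\mathbb EU\rangle\ge a-2\sqrt\nu$. In particular, if $a>0$ and $\mathbb EU=0$, then $p\ge a^2D/(4N)$.*
2. *If $\hat g_r=g_r$, then $\langle u,\mathbb EU\rangle\ge1-\beta-\sqrt\nu-2\nu$.*
3. *Under Gaussian exploration, $D\ge d/\big(4\log(\sqrt2/p)\big)$ for every environment and every cost function.*

For $\beta$ near $1$, part 2 says that about $(1-\beta)^2D$ violations per batch are needed to hold an exact reward gradient in check.

### 4.2 The Mean Update

Rescaling either estimator does not change $U$, so we may normalise $\mathbb E\|Y^f\|^2=d$. For $f,f'\in\{r,c\}$, define

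$$
M_{ff'}=\langle g_f,g_{f'}\rangle+\frac1N\,\mathbb E\langle Y^f,Y^{f'}\rangle,\qquad \bar\rho=\frac{M_{rc}}{\sqrt{M_{rr}M_{cc}}},
$$

$$
\bar U=(1-\mu(\bar\rho))\frac{g_r}{\sqrt{M_{rr}}}-\mu(\bar\rho)\frac{g_c}{\sqrt{M_{cc}}}.
$$

**Theorem 2 (Mean Update).** *Suppose that $\mathbb E\langle v,Y^f\rangle^4\le K$ for both $f$ and all unit vectors $v$, and that $N/K\le d\le N^2$. Then*

$$\|\mathbb EU-\bar U\|\le \frac{C_{\beta,K}}{\sqrt{N+d}}.$$

*Under Gaussian exploration the condition $d\le N^2$ can be dropped.*

The factors $M_{ff}^{-1/2}$ are of order $\sqrt{N/(N+d)}$, so the error is smaller by a factor $\sqrt N$. On average, SB-TRPO therefore takes a Lagrangian step whose multiplier is computed from the noise-inflated Gram matrix $M$.

### 4.3 The Hidden Threshold

In Sections 4.3 and 4.4 exploration is Gaussian, $R=R(X)$ and $C=C(X)\in\{0,1\}$ are deterministic functions of $X$, and $R_0=R(\theta)$. We fix a sequence $d=d_N$ with $d/N\to\tau\in(0,\infty]$. Let $\Phi=1-Q$ and

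$$
\psi(z)=\frac{\varphi(z)^2}{Q(z)},\qquad t=\frac{(1-\beta)^2\,\tau}{\tau+\beta(2-\beta)},\qquad \chi(b)=b\sqrt{\frac{1+\tau}{b^2+\tau}}.
$$

For $\tau=\infty$, read $t=(1-\beta)^2$ and $\chi(b)=b$. The map $\chi$ is an increasing bijection of $[0,1]$, and $\chi(\sqrt t)=1-\beta$.

**Proposition 1 (Drift).** *Let $R$ be affine with unit gradient direction $u$, and let $C$ be any binary cost. Put $V=\sqrt{1+d/N}\;\mathbb EU$. For $p>0$, put $n=g_c^\circ$, $b=\|g_c\|/\sqrt p$ and $\kappa=\chi(b)$.*

1. *For each $p_0>0$, uniformly over costs with $p\ge p_0$, as $N\to\infty$,*
$$\langle u,V\rangle=1-(\beta+\kappa\langle u,n\rangle)_++o(1),\qquad \langle n,V\rangle\le1-\beta-\kappa+o(1).$$
2. *There is $p_0>0$ such that, for large $N$, $p\le2p_0$ implies $\langle u,V\rangle\ge(1-\beta)/4$.*
3. *If $p=Q(z)$, then $b^2\le\psi(z)$, with equality when the unsafe set is a half-space.*

Thus reward rises when $\kappa<1-\beta$, and cost falls when $\kappa>1-\beta$.

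The function $\psi$ is strictly log-concave and vanishes at $\pm\infty$. Its maximum is $\psi_1\approx0.405$, attained at $\bar z\approx0.612$. If $t<\psi_1$, we define

$$
p^*=Q(z^*),\qquad\text{where } z^*>\bar z \text{ solves } \psi(z^*)=t. \tag{2}
$$

By Proposition 1, for large $N$ the mean update increases an affine reward at every policy with $p\le p^*-\varepsilon$, *whatever the shape of the unsafe set*. Our main result shows that smooth tasks attain this floor.

Call a task *$\varepsilon$-regular* if:

- $C(x)=\mathbf 1[x\notin\mathcal K]$, where $\mathcal K$ is the closure of a bounded domain with $C^2$ boundary;
- $R\in C^1(\mathbb R^d)$, and $\varepsilon\le\|\nabla R\|\le1$ on $\mathcal K$.

Call $\theta\in\mathcal K$ *$\varepsilon$-settled* if:

- $|p(\theta)-p^*|\le\varepsilon$;
- $\theta$ is within $\varepsilon$ of a boundary point whose outer normal $n$ satisfies $\langle\nabla R(\theta)^\circ,n\rangle\ge1-\varepsilon$.

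The last condition is approximate first-order optimality for maximising $R$ over $\mathcal K$.

**Theorem 3 (Hidden Threshold).** *Suppose $t<\psi_1$, and let $\varepsilon\in(0,1)$. There is $N_0$ with the following property. For every $N\ge N_0$, every $\varepsilon$-regular task, every $\theta_0$ in the interior of $\mathcal K$ and all sufficiently small $\sigma$, the iterates of (Update) satisfy*

$$
\limsup_{\delta\to0}\ \frac1T\sum_{k<T}\mathbb P(\theta_k\text{ is not }\varepsilon\text{-settled})\le\varepsilon,\qquad T=\lceil1/\delta\rceil .
$$

*Proof sketch.* At scale $\sigma$ the boundary is flat and the return is affine, so Proposition 1 applies with $b^2=\psi(z)$, where $\sigma z$ is the distance to the boundary. The cost inequality creates a barrier just below $z^*$. Above the barrier the reward hardly decreases in expectation, and it increases at a fixed rate at unsettled points. Since the reward is bounded on $\mathcal K$, unsettled epochs are rare. ∎

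Neither $p^*$ nor $N_0$ depends on the task or on $\sigma$. Moreover, $p(\theta_0)\to0$ as $\sigma\to0$, so training *raises* the violation probability to $p^*$.

### 4.4 Loss of Safety

Now impose $m$ speed limits at once:

$$R(x)=x_1+\dots+x_m,\qquad C(x)=\mathbf 1\big[\max_{j\le m}x_j>0\big].$$

Start at $\theta_0=-\sigma z_0(e_1+\dots+e_m)$. With exact gradients, $p$ decreases to zero as in Example 1. Define

$$\psi_m=\sup_z\ \psi(z)\,\Phi(z)^{m-1}.$$

**Theorem 4 (Loss of Safety).** *Suppose $t>\psi_m$ and $N$ is sufficiently large. For all $\sigma>0$, $z_0\in\mathbb R$ and $\varepsilon>0$ there is $S$ such that, with $T=\lceil S/h\rceil$,*

$$\lim_{\delta\to0}\mathbb P\big(p(\theta_T)\ge1-\varepsilon\ \text{ and }\ C(\theta_T)=1\big)=1 .$$

For $m=1$ the hypothesis complements that of Theorem 3, apart from the case $t=\psi_1$. Since $\psi_m\to0$ as $m\to\infty$, no fixed $\beta<1$ avoids this failure for all $m$.

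### 4.5 Correcting the Weight

The bias arises because each episode is paired with itself in the inner products. Removing such pairs is a standard device in high-dimensional testing (Chen and Qin, 2010). Let

$$
O_{ff'}=\frac1{N^2}\sum_{i\ne j}\langle Y_i^f,Y_j^{f'}\rangle,\quad A=\frac{O_{cr}}{\|\hat g_r\|},\quad B=\frac{(O_{cc})_+}{\|\hat g_c\|},\quad \mu'=\frac{(A+\beta B)_+}{A+B},
$$

where a quotient with zero denominator is zero. Put $U'=(1-\mu')\hat r-\mu'\hat c$.

**Proposition 2.** *Under the assumptions of Theorem 2,*

$$\langle g_c,\mathbb EU'\rangle\le-\beta\,\frac{\|g_c\|^2}{\sqrt{M_{cc}}}+\frac{C_{\beta,K}}{\sqrt N}.$$

This restores first-order cost descent in expectation when $d=o(N^2)$ and the normalised $\|g_c\|$ is bounded away from zero.

## 5 Numerical Evaluation

The table evaluates formula (2) over the range of safety biases studied by Wagner et al. The entries are not simulation results.

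| $p^*$ | $\tau=0.1$ | $\tau=1$ | $\tau=\infty$ |
|---|---|---|---|
| $\beta=0.6$ | 0.16% | 1.3% | 3.2% |
| $\beta=0.75$ | 0.047% | 0.36% | 0.84% |
| $\beta=0.9$ | 0.0055% | 0.038% | 0.086% |

For $\tau=\infty$, the critical bias for a single limit is $1-\sqrt{\psi_1}\approx0.364$. At the default $\beta=0.75$ with $\tau\ge10$, we have $t>0.057$, whereas $\psi_{40}\approx0.054$. Forty simultaneous limits therefore suffice for Theorem 4.

## 6 Discussion

The idealised and sampled updates give the safety bias different roles. In the former it affects only the route to the limiting performance. In the latter, on the tasks of Theorem 3, it selects a point on the reward–safety frontier. This agrees qualitatively with the published ablation. Shrinking the trust region or the exploration noise does not remove the threshold, since Theorem 3 is proved in those limits. Increasing $\beta$ or $N/d$ lowers it.

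**Conclusion.** With sampled gradients, SB-TRPO enforces an implicit chance constraint on smooth tasks. Its level is given by (2), which can be inverted to choose $\beta$ for a target risk.

**Limitations.** Theorems 1 and 2 concern the mean direction before the line search, with $F$ independent of the batch. Theorems 3 and 4 include the line search, but assume deterministic tasks, binary costs, fixed Gaussian exploration and no cost baseline or critic. They are asymptotic, and we do not claim that they predict the *Safety Gymnasium* figures. Theorem 3 controls a time average, not the last iterate. Finally, $p$ refers to the stochastic policy: the noise-free controller is safe at the settled points of Theorem 3, but not at the end point of Theorem 4.

## References

- J. Achiam, D. Held, A. Tamar, P. Abbeel. Constrained policy optimization. ICML, 2017.
- D. Arnold, D. Brauer. On the behaviour of the (1+1)-ES for a simple constrained problem. PPSN, 2008.
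- G. Calafiore, M. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 2005.
- S. X. Chen, Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics*, 2010.
- D. Cortild, M. Staudigl, J. Peypouquet, C. Cartis. Stochastic nonconvex bilevel optimization: improved rates without rare-visit assumption. arXiv:2609.06580, 2026.
- H. Fernando et al. Mitigating gradient bias in multi-objective learning. ICLR, 2023.
- D. Gilbarg, N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 1983.
- C. Gong, X. Liu, Q. Liu. Automatic and harmless regularization with constrained and lexicographic optimization: a dynamic barrier approach. NeurIPS, 2021.
- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.
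- Y.-G. Hsieh et al. Careful with that scalpel: improving gradient surgery with an EMA. arXiv:2402.02998, 2024.
- S. Liu, L. N. Vicente. The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning. *Annals of Operations Research*, 2021.
- S. McCandlish et al. An empirical model of large-batch training. arXiv:1812.06162, 2018.
- J. Schulman et al. Trust region policy optimization. ICML, 2015.
- F. Sehnke et al. Parameter-exploring policy gradients. *Neural Networks*, 2010.
- R. Tangri, J.-P. Calliess. Cantelli constrained policy optimization. arXiv:2601.22993, 2026.
- D. Varam, M. AlHajri. Not all objectives are born equal: priority-constrained descent for hierarchical multi-objective optimization. arXiv:2606.29521, 2026.
- D. Wagner, A. Kanwar, L. Ong. SB-TRPO: towards safe reinforcement learning with hard constraints. arXiv:2512.23770, 2025.

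## A Supplementary Materials for Section 4

Throughout, $L=1+d/N$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $Y_1,\dots,Y_N$ be independent random vectors with $\mathbb E\langle Y_i^\circ,v\rangle^2\le\nu/N$ for all $i$ and all unit $v$. Let $S=\sum_iY_i$, and let $x=|\langle S^\circ,u\rangle|$ for a fixed unit vector $u$. Then $\mathbb Ex^2\le4\nu$ and $\mathbb Ex\le\sqrt\nu+2\nu$.*

*Proof.* Put $s_i=\langle Y_i^\circ,(S-Y_i)^\circ\rangle$, and define

$$G^2=\sum_is_i^2,\qquad H^2=\sum_i\langle Y_i^\circ,u\rangle^2.$$

By independence, $\mathbb EG^2\le\nu$ and $\mathbb EH^2\le\nu$. We claim that

$$x\le H+Gx. \tag{3}$$

This is trivial if $S=0$ or $G\ge1$. Otherwise let $w_i=\|Y_i\|/\|S\|$, so that $\|S-Y_i\|\le(1+w_i)\|S\|$. Then

$$
1=\sum_i\frac{\langle Y_i,S\rangle}{\|S\|^2}\ge\|w\|^2-\sum_iw_i(1+w_i)|s_i|\ge(1-G)\|w\|^2-G\|w\|.
$$

Equivalently, $\big((1-G)\|w\|-1\big)(\|w\|+1)\le0$, so $(1-G)\|w\|\le1$. Cauchy–Schwarz gives $x\le\|w\|H$, and (3) follows.

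Since $x\le1$, (3) yields $x\le H+G$, and hence $\mathbb Ex^2\le4\nu$. Taking expectations in (3) now gives $\mathbb Ex\le\sqrt\nu+\sqrt\nu\cdot2\sqrt\nu$. ∎

*Proof of Theorem 1.* Lemma 1 applies to the $Y_i^c$ with $\nu=Np/D$ and $x=|\langle u,\hat c\rangle|$. Since $(1-\beta)/2\le1-\mu\le1$,

$$\langle u,U\rangle\ge\tfrac{1-\beta}2\,y_+-y_--x.$$

This proves part 1.

If $\hat r=u$, then $\langle u,U\rangle\ge1-\beta-x$. This follows from (1) when $\hat g_c\neq0$, and from $U=u$ otherwise. This proves part 2.

For part 3, fix a unit vector $v$ and let $W=d\langle\xi^\circ,v\rangle^2$. Its moments satisfy

$$\mathbb EW^k=(2k-1)!!\,\frac{d^k}{d(d+2)\cdots(d+2k-2)}\le(2k-1)!!.$$

Comparison with a $\chi_1^2$ variable gives $\mathbb Ee^{W/4}\le\sqrt2$. By Jensen's inequality, $\mathbb E[W\mid C>0]\le4\log(\sqrt2/p)$. Finally, $(Y^c)^\circ=\xi^\circ$ whenever $C>0$. ∎

### A.2 Proof of Theorem 2

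Implied constants depend only on $\beta$ and $K$. The moment assumption gives

$$\|g_f\|^2\le\sqrt K,\qquad \|\mathrm{Cov}\,Y^f\|_{\rm op}\le\sqrt K,\qquad \mathbb E\|Y^f\|^4\le Kd^2.$$

Hence $L/(1+K)\le M_{ff}\le\sqrt K L$, and for every unit $v$,

$$\mathbb E\langle v,\hat g_f-g_f\rangle^2\le\sqrt K/N. \tag{4}$$

**The Gram matrix.** Write $Y_i^f=g_f+e_i^f$, and let $\bar e^f$ be the batch mean of the $e_i^f$. Then

$$
O_{ff'}=\Big(1-\frac1N\Big)\Big(\langle g_f,g_{f'}\rangle+\langle\bar e^f,g_{f'}\rangle+\langle g_f,\bar e^{f'}\rangle\Big)+\frac1{N^2}\sum_{i\ne j}\langle e_i^f,e_j^{f'}\rangle .
$$

In the last sum each term has second moment at most $Kd$, and terms with different unordered pairs $\{i,j\}$ are uncorrelated. Together with (4), this gives

$$\mathbb E\big(O_{ff'}-\langle g_f,g_{f'}\rangle\big)^2=O(L/N). \tag{5}$$

The diagonal part $N^{-2}\sum_i\langle Y_i^f,Y_i^{f'}\rangle$ has mean $M_{ff'}-\langle g_f,g_{f'}\rangle$ and variance at most $Kd^2/N^3$. Therefore

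$$Z=\frac1L\max_{f,f'}\big|\langle\hat g_f,\hat g_{f'}\rangle-M_{ff'}\big|\quad\text{satisfies}\quad\mathbb EZ^2=O(1/N).$$

Let $\mathcal E=\{Z\le1/(2+2K)\}$. Then $\mathbb P(\mathcal E^c)=O(1/N)$, and $\|\hat g_f\|^2\ge M_{ff}/2$ on $\mathcal E$.

**On $\mathcal E$.** Write $U=\alpha_r\hat g_r-\alpha_c\hat g_c$ and $\bar U=\bar\alpha_rg_r-\bar\alpha_cg_c$. The matrix $M$ is positive semidefinite, so $|\bar\rho|\le1$. The function $\mu$ is Lipschitz on $[-1,1]$. Hence $\alpha_f=O(L^{-1/2})$ and $|\alpha_f-\bar\alpha_f|=O(ZL^{-1/2})$. By (4), for every unit $v$,

$$\mathbb E\big[\,|\langle v,U-\bar U\rangle|\,;\mathcal E\big]=O\big((NL)^{-1/2}\big).$$

This is the required order, since $NL=N+d$.

**Off $\mathcal E$.** The contribution of $\bar U$ is $O(L^{-1/2}/N)$. That of $U$ is $O(1/N)$, which suffices if $d\le N^2$.

Under Gaussian exploration, $U$ has norm at most one and lies in the span of $\xi_1,\dots,\xi_N$. By rotational invariance, the projection of $v$ onto this span has expected squared norm $\min(1,N/d)\le2/L$. Thus $\mathbb E\langle v,U\rangle^2\le2/L$, and Cauchy–Schwarz bounds the contribution of $U$ by $O((NL)^{-1/2})$ for all $d$.

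Taking the supremum over $v$ finishes the proof. ∎

### A.3 Proof of Proposition 1

**Part 1.** Both $U$ and $\bar U$ are invariant under rescaling, so take $Y^r=\langle u,\xi\rangle\xi$ and $Y^c=C\xi/\sqrt p$. Their means are $u$ and $bn$, where $b\le1$ by Cauchy–Schwarz. Their directional fourth moments are at most $105$ and $3/p_0^2$ respectively.

Put $q=\langle u,n\rangle$. Since $\mathrm{Var}\|\xi\|^2=2d$, uniformly over $p\ge p_0$,

$$\mathbb E\|Y^f\|^2=d+O(\sqrt d),\qquad\mathbb E\langle Y^r,Y^c\rangle=d\,bq+O(\sqrt d).$$

So Theorem 2 applies, with

$$M_{rr}=L+o(L),\qquad M_{cc}=b^2+d/N+o(L),\qquad M_{rc}=Lbq+o(L).$$

It follows that $\bar\rho=\kappa q+o(1)$ and $V=\bar V+o(1)$, where

$$\bar V=(1-\mu(\kappa q))\,u-\mu(\kappa q)\,\kappa n .$$

The first claim is the identity

$$\langle u,\bar V\rangle=1-\mu(\kappa q)(1+\kappa q)=1-(\beta+\kappa q)_+.$$

The second claim is trivial if $n=0$. If $\kappa q<-\beta$, then $\langle n,\bar V\rangle=q\le-\beta\le1-\beta-\kappa$. In the remaining case, expanding gives

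$$1-\beta-\kappa-\langle n,\bar V\rangle=\frac{(1-\beta)(1-\kappa)(1-q)}{1+\kappa q}\ge0 .$$

**Part 2.** Here $y=\langle u,\hat r\rangle\ge0$, because $\langle u,\hat g_r\rangle$ is a positive multiple of a sum of squares. The proof of Theorem 2, applied with $Y^c=Y^r$ and the weight $\mu\equiv0$, gives $\sqrt L\,\mathbb Ey\to1$. By parts 1 and 3 of Theorem 1,

$$\langle u,V\rangle\ge\frac{1-\beta}2+o(1)-4\sqrt{(1+N/d)\,p\log(\sqrt2/p)} .$$

Since $N/d$ is bounded, the claim holds for small $p_0$.

**Part 3.** This is the classical extremal property of half-spaces. For every unit $v$,

$$\mathbb E\big[C(\langle v,\xi\rangle-z)\big]\le\mathbb E(\langle v,\xi\rangle-z)_+=\varphi(z)-zp .$$

Hence $\|\mathbb E[C\xi]\|\le\varphi(z)$. If $C=\mathbf 1[\langle v,\xi\rangle>z]$, then $\mathbb E[C\xi]=\varphi(z)v$. ∎

For the log-concavity of $\psi$, note that $1-(\varphi/Q)'(z)$ is the variance of a standard normal variable conditioned to exceed $z$. Therefore $(\log\psi)''=-2+(\varphi/Q)'<0$.

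### A.4 Proof of Theorem 3

**Lemma 2 (Line Search).** *Fix $N$ and $d$. Under Gaussian exploration with binary costs, $\mathbb P(\eta\ne1)\to0$ as $h\to0$, uniformly in $\theta$, $\sigma$ and the task.*

*Proof.* The full step has KL divergence $h^2\|U\|^2/2\le\delta$. If the batch has no violation, its cost estimate stays zero.

Otherwise $\|\hat g_c\|\ge\ell$, where

$$\ell=\frac1N\min_{I\ne\emptyset}\Big\|\sum_{i\in I}\xi_i\Big\|>0\quad\text{almost surely}.$$

Let $\Lambda=\max_i\|\xi_i\|$. If $h\Lambda\le1$, then the inequality $e^s\le1+s+s^2$ for $|s|\le1$ bounds the change in estimated cost:

$$
\frac1N\sum_iC_i\Big(e^{h\langle\xi_i,U\rangle-h^2\|U\|^2/2}-1\Big)\le h\langle\hat g_c,U\rangle+h^2\Lambda^2\le-h\beta\ell+h^2\Lambda^2 .
$$

So the step is accepted when $h\Lambda\le1$ and $h\Lambda^2\le\beta\ell$. This event depends only on the $\xi_i$, and its probability tends to one. ∎

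**Choice of constants.** Let $\kappa(z)=\chi(\sqrt{\psi(z)})$. This function is continuous and strictly decreasing on $(\bar z,\infty)$, and $\kappa(z^*)=1-\beta$. Take $p_0$ from Proposition 1(2), reduced so that $z_1=Q^{-1}(p_0)>z^*+1$. Put

$$\alpha=\tfrac12\min\Big\{1-\beta-\kappa(z^*+\varepsilon),\ \varepsilon(1-\beta),\ \tfrac{1-\beta}4\Big\}>0 .$$

Choose $\zeta\in(0,\varepsilon/2)$ such that $z_-=z^*-2\zeta$ satisfies $z_->\bar z$ and $\kappa(z_-)\le1-\beta+\varepsilon^2\alpha/2$. Put

$$\omega=\tfrac12\min\big\{\varepsilon^2\alpha,\ \kappa(z^*-\zeta)-(1-\beta)\big\}>0 .$$

Choose $N_0$ so that, for $N\ge N_0$, Proposition 1(2) holds and the errors in Proposition 1(1) are at most $\omega/3$. None of these choices involves the task. Now fix $N\ge N_0$ and the task.

**Step 1: localisation.** For $\theta\in\mathcal K$, let

$$z=\mathrm{dist}(\theta,\partial\mathcal K)/\sigma,\qquad u=\nabla R(\theta)^\circ,\qquad W=\sqrt L\;\mathbb E[\eta U].$$

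The signed distance to a compact $C^2$ boundary, taken positive inside, is $C^2$ near that boundary (Gilbarg and Trudinger, 1983, Section 14.6). Its gradient there is $-n$, where $n$ is the outer normal at the nearest boundary point.

Fix $z_2>z_1$ with $\mathbb P(\|\xi\|>z_2)\le p_0$, so that $p\le p_0$ whenever $z>z_2$. For $z\le z_2$, the signed distance of $\theta+\sigma\xi$ is $\sigma(z-\langle n,\xi\rangle+o(1))$ as $\sigma\to0$, uniformly in $\theta$ and in bounded $\xi$. Since $\langle n,\xi\rangle$ has a bounded density,

$$\mathbb P\big(C\ne\mathbf 1[\langle n,\xi\rangle>z]\big)\to0\quad\text{uniformly on }\{z\le z_2\}.$$

In particular, for small $\sigma$ we have $p\le2p_0$ whenever $z>z_1$.

Likewise, uniformly in $\theta\in\mathcal K$ and in bounded $\xi$,

$$\frac{R(\theta+\sigma\xi)-R(\theta)}{\sigma\|\nabla R(\theta)\|}=\langle u,\xi\rangle+o(1).$$

The vector $\sum_i\langle u,\xi_i\rangle\xi_i$ is almost surely non-zero, and the law of its norm does not depend on $u$. So linearising the return changes $\hat r$ by $o(1)$ in probability, uniformly in $\theta$. The vector $U$ is bounded, and is Lipschitz in $\hat r$ for fixed $\hat c$.

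We may therefore replace the return by its linearisation and, when $z\le z_1$, the unsafe set by a half-space. For small $\sigma$ this changes $\sqrt L\,\mathbb EU$ by at most $\omega/3$. By Lemma 2, the line search adds at most $\omega/3$ for small $h$. Proposition 1 now gives the following.

- **(A)** If $z_-\le z\le z_1$, then $|p-Q(z)|\le\varepsilon/2$ and
$$\langle u,W\rangle\ge1-\big(\beta+\kappa(z)\langle u,n\rangle\big)_+-\omega,\qquad\langle n,W\rangle\le1-\beta-\kappa(z)+\omega.$$
- **(B)** If $z>z_1$, then $\langle u,W\rangle\ge(1-\beta)/4-\omega$.

Fix such a $\sigma$, small enough that also $\sigma z_1\le\varepsilon$ and $z(\theta_0)\ge z^*$.

**Step 2: the barrier.** We use an exponential drift argument in the style of Hajek (1982). Let $Z_k=z(\theta_k)$, and let $k^*$ be the first $k$ with $Z_k<z_-$. Each step has length at most $h\sigma$. So for $h<\bar z$, the iterates stay in $\mathcal K$ up to time $k^*$ and satisfy $|Z_{k+1}-Z_k|\le h$.

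Suppose $Z_k\in[z_-,z^*-\zeta]$. Then (A) gives $\langle n,W\rangle\le-\omega$. Since $Z_{k+1}-Z_k=-h\langle n,\eta U\rangle+O(h^2)$, for small $h$ we have

$$\mathbb E[Z_{k+1}-Z_k\mid\theta_k]\ge c_0h,\qquad c_0=\frac{\omega}{2\sqrt L}\le1 .$$

Put $\Psi_k=\exp\big(-c_0(Z_k-z_-)/h\big)$. The inequality $e^s\le1+s+s^2$ gives

$$\mathbb E[\Psi_{k+1}\mid\theta_k]\le(1-c_0^2+c_0^2)\,\Psi_k=\Psi_k .$$

If instead $Z_k>z^*-\zeta$, then $\Psi_{k+1}\le e^{1-c_0\zeta/h}$. The same bound holds for $\Psi_0$. Since $\Psi_{k^*}\ge1$ and $T=O(h^{-2})$,

$$\mathbb P(k^*\le T)\le\mathbb E\Psi_{T\wedge k^*}\le(T+1)\,e^{1-c_0\zeta/h}\to0 . \tag{6}$$

**Step 3: reward as a potential.** At every point with $z\ge z_-$, (A) and (B) give $\langle u,W\rangle\ge-\varepsilon^2\alpha$.

The function $Q$ is $\frac12$-Lipschitz. So by (A), a point with $z\in[z_-,z^*+\varepsilon]$ and $\langle u,n\rangle\ge1-\varepsilon$ is settled. An unsettled point with $z\ge z_-$ therefore falls into one of three cases.

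- If $z>z_1$, then $\langle u,W\rangle\ge2\alpha-\omega$ by (B).
- If $z^*+\varepsilon<z\le z_1$, then $\langle u,W\rangle\ge1-\beta-\kappa(z^*+\varepsilon)-\omega\ge2\alpha-\omega$.
- If $z\le z^*+\varepsilon$ and $\langle u,n\rangle<1-\varepsilon$, then $\langle u,W\rangle\ge\varepsilon(1-\beta)-\varepsilon^2\alpha/2-\omega$.

In each case $\langle u,W\rangle\ge\alpha$. Since $\varepsilon\le\|\nabla R\|\le1$, we obtain on $\{z\ge z_-\}$

$$\langle\nabla R,W\rangle\ge\varepsilon\alpha\,\mathbf 1[\theta\text{ unsettled}]-\varepsilon^2\alpha .$$

Uniformly on $\mathcal K$, as $h\to0$,

$$\mathbb E[R(\theta_{k+1})-R(\theta_k)\mid\theta_k]=\frac{h\sigma}{\sqrt L}\big(\langle\nabla R,W\rangle+o(1)\big).$$

Summing over $k<T\wedge k^*$ gives

$$
\frac{\varepsilon\alpha}T\sum_{k<T}\mathbb P(k<k^*,\ \theta_k\text{ unsettled})\le\varepsilon^2\alpha+o(1)+\frac{\sqrt L\,(\max_{\mathcal K}R-\min_{\mathcal K}R)}{Th\sigma}.
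$$

The last term vanishes because $Th\to\infty$. Together with (6), this proves the theorem. ∎

### A.5 Proof of Theorem 4

Work in the coordinates $\vartheta=\theta/\sigma$, and let $v(\vartheta)=\mathbb EU$. Since $R$ is linear, $U$ depends on $\vartheta$ only through $C_1,\dots,C_N$. Using the same $\xi_i$ at $\vartheta$ and $\vartheta'$, these costs differ with probability at most $Nm\|\vartheta-\vartheta'\|$. Hence $v$ is bounded and Lipschitz.

Let $u=(e_1+\dots+e_m)/\sqrt m$, and consider the line $\vartheta=-z\sqrt m\,u$. On this line the problem is invariant under permutations of the first $m$ coordinates and sign changes of the others. So $v$ is a multiple of $u$ there. Moreover,

$$p=1-\Phi(z)^m\ge mQ(z)\Phi(z)^{m-1},\qquad\|g_c\|^2=m\,\varphi(z)^2\,\Phi(z)^{2m-2}.$$

Thus $b^2\le\psi(z)\Phi(z)^{m-1}\le\psi_m<t$, and so $\kappa\le\chi(\sqrt{\psi_m})<1-\beta$. By parts 1 and 2 of Proposition 1, for each large $N$ there is $c_1>0$ with $\langle u,v\rangle\ge c_1$ on the whole line.

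The solution of $\dot\vartheta=v(\vartheta)$ from $\theta_0/\sigma$ therefore stays on the line, and $z\to-\infty$ along it. Choose $S$ such that $z<0$ and $p>1-\varepsilon$ at time $S$.

The iterates satisfy

$$\vartheta_{k+1}=\vartheta_k+h\,v(\vartheta_k)+h\big(U_k-v(\vartheta_k)\big)+h(\eta_k-1)U_k .$$

Over $T=\lceil S/h\rceil$ steps, Doob's inequality bounds the largest partial sum of the martingale terms by $O(\sqrt h)$ in $L^2$. By Lemma 2, the line-search terms have total expected norm $o(1)$. The discrete Grönwall inequality then shows that $\vartheta_T\to\vartheta(S)$ in probability. Both required properties hold on a neighbourhood of $\vartheta(S)$. ∎

### A.6 Proof of Proposition 2

We have $\mu'\in[0,1]$ and

$$(1-\mu')A-\mu'B=A-(A+\beta B)_+\le-\beta B.$$

Therefore

$$\langle g_c,U'\rangle\le-\beta B+|A-\langle g_c,\hat r\rangle|+|B-\langle g_c,\hat c\rangle| .$$

On the event $\mathcal E$ of Section A.2, both $\|\hat g_f\|$ are at least a constant multiple of $\sqrt L$. By (4), (5) and the bound on $Z$, each of

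$$|A-\langle g_c,\hat r\rangle|,\qquad|B-\langle g_c,\hat c\rangle|,\qquad\Big|B-\frac{\|g_c\|^2}{\sqrt{M_{cc}}}\Big|$$

has expectation $O(N^{-1/2})$ on $\mathcal E$. The complement contributes $O(1/N)$, because $\|U'\|\le1$ and $\|g_c\|=O(1)$. ∎
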